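# A multiplicity correction hidden in split conjugate priors for Bayesian Variable Selection in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate priors offer a convenient route to covariate selection in Generalized Linear Models (GLMs), but outside the linear model their normalizing constants are generally intractable. Filippozzi, Urteaga and Agostinelli (2026) place one such prior on the active coefficients and another on the inactive ones, so each update of an inclusion indicator involves four of these constants.

In this work, we ask what happens if the constants are left out. The Gibbs sampler then targets the posterior under a different prior on models, which we study for conjugate priors with mode zero.

For logistic regression, we prove that the constant is log-supermodular in the set of covariates, for every design. For Gaussian designs with $p=o(n)$ and arbitrary covariance, we determine the implied prior uniformly over all $2^p$ models. When the prior sample size is bounded, a model of size $k\le p/2$ is penalized by a mutual information and by $\frac12\log\binom pk+O(k)$. The Laplace approximation misses the second term. With equal nominal model weights, this term extends the range of selection consistency from $p\approx\sqrt n$ to $p\approx n$, up to logarithms. For Poisson regression the effect can have the opposite sign, and its worst case is exactly a factor $\binom pk$.

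## 1 Introduction

Bayesian covariate selection compares priors that live on different subspaces, so it depends on how those priors are normalized. For the conjugate GLM prior of Chen and Ibrahim (2003), the normalizing constant $C(S)$ of a set $S$ of covariates is an $|S|$-dimensional integral.

Filippozzi, Urteaga and Agostinelli (2026), hereafter FUA, use this prior twice: once for the coefficients in $S$ and, independently, once for those in $S^c$. We call this the *split* conjugate prior. Its constant is $C(S)C(S^c)$, and FUA handle it through a Laplace approximation.

The split suggests a shortcut. The two blocks always have total dimension $p$, so the powers of the prior precision cancel from their Laplace constants. On an orthogonal design, the product of the Laplace constants does not depend on $S$ at all. **Can the true constants be dropped, and what prior on models is being used if they are?**

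Our contributions are:

1. **Inequalities valid for every design.** In logistic regression, $C(A)C(B)\le C(A\cup B)C(A\cap B)$. The same argument gives a lower bound on every nested Bayes factor that is free of the design and the data (Theorem 1).
2. **The implied model prior.** For Gaussian designs we evaluate $C(S)C(S^c)/C([p])$ for all $S$ at once, with vanishing error per covariate and no restriction on the prior precision (Theorem 2). The answer contains half of the usual multiplicity penalty.
3. **Consequences for selection.** Dropping the constants enlarges the range of consistency in logistic regression (Theorem 3). In Poisson regression it can reward false inclusions (Theorem 4).

Section 2 reviews related work and Section 3 defines the two posteriors to be compared. Sections 4 and 5 treat the Logistic model, and Section 6 the Poisson model. All proofs are in the Supplementary Material.

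## 2 Background

The prior of Chen and Ibrahim (2003) is the regression form of that of Diaconis and Ylvisaker (1979). Chen et al. (2008) compute the resulting Bayes factors by simulation. The analytic alternative is Laplace's method, which Katsevich and Katsevich (2026) justify for dimensions approaching the sample size. For a conjugate prior, however, the relevant sample size is the *prior* one, which is typically bounded. Theorem 2 allows the dimension to exceed it by any amount.

Absorbing an intractable constant into the prior of another parameter is an established device. Wang (2015) uses it for graphical models, and Neuenschwander et al. (2009) warn of its effect on power priors. We know of no analysis of it for the split prior.

Scott and Berger (2010) stress that Bayes factors do not correct for multiplicity, and that the correction must come from the model prior, for instance through the weight $\binom pk^{-1}$. The extended BIC of Chen and Chen (2008) uses a power of this weight. Recent consistency theorems for GLMs (Lee et al., 2025; Li and Lu, 2026) allow $p\gg n$ and impose an explicit penalty on model size. The penalty found here is not imposed: it comes from the inactive coefficients.

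For the linear model, Theorem 1(a) is the Hadamard–Fischer–Koteljanskii determinant inequality. For an integrable log-concave $f$ on $\mathbb R^d$ and a $k$-dimensional subspace $E$, Alonso-Gutiérrez et al. (2019, Theorem 1.1) give

$$
\int_E f\int_{E^\perp}f\le\binom dk\,\|f\|_\infty\int_{\mathbb R^d}f. \tag{1}
$$

Applied to a marginal, this yields Theorem 1(a) only up to the factor $\binom{|A\triangle B|}{|A\setminus B|}$. We remove that factor by adapting the duplicate-variable method of Ginibre (1970). The closest inequalities we know are discrete ones, for Gaussian sums over lattices (Regev and Stephens-Davidowitz, 2017) and for heat kernels on abelian groups (Price, 2017). Inequality (A.3) below is a continuous, tilted version of theirs.

## 3 The Split Conjugate Prior and its Constants

Consider a GLM with canonical link, cumulant function $b$, unit dispersion and an $n\times p$ design $X$. We assume $\operatorname{rank}X=p$, which is needed for the split prior to be proper for every $S\subseteq[p]$. The prior has a precision $a>0$ ($a_0$ in FUA) and a pseudo-response $\xi_0$. We take $\xi_0=b'(0)\mathbf 1$, which puts the prior mode at zero, and call $\nu=na$ the prior sample size. Set

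$$
\psi(t)=b(t)-b(0)-b'(0)t,\qquad \Psi(\eta)=\sum_{i=1}^n\psi(\eta_i).
$$

Thus $\psi(t)=\log\cosh(t/2)$ in the Logistic model and $\psi(t)=e^t-1-t$ in the Poisson model.

Let $\mathbb R^S\subseteq\mathbb R^p$ be the coordinate subspace of $S$, and let $\beta_S$ be the projection of $\beta$ on it. With $\theta=X^\top(y-\xi_0)$, define

$$
C(S)=\int_{\mathbb R^S}e^{-a\Psi(X\beta)}d\beta,\qquad I(S)=\int_{\mathbb R^S}e^{\theta^\top\beta-(1+a)\Psi(X\beta)}d\beta,
$$

where $C(\emptyset)=I(\emptyset)=1$. Up to a factor free of $S$, the marginal likelihood is $M(S)=I(S)/C(S)$.

The Beta–Bernoulli layer of FUA gives independent indicators with inclusion odds $q=\alpha/p$. Their prior is therefore

$$
\pi(S,\beta)\propto q^{|S|}\,\frac{\exp\{-a\Psi(X\beta_S)-a\Psi(X\beta_{S^c})\}}{C(S)\,C(S^c)}. \tag{2}
$$

Let $\Pi$ be the posterior under (2), and let $\tilde\Pi$ be the posterior when the denominator of (2) is omitted. Integrating out $\beta$ gives

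$$
\Pi(S\mid y)\propto q^{|S|}M(S),\qquad \tilde\Pi(S\mid y)\propto q^{|S|}\rho(S)M(S),\qquad \rho(S)=\frac{C(S)C(S^c)}{C([p])}. \tag{3}
$$

The implied prior on models is proportional to $q^{|S|}\rho(S)$.

**Remark 1 (On computation).** The two posteriors have the same log-concave conditional law of $\beta$ given $S$. Under $\tilde\Pi$, the conditional odds of an indicator require only the likelihood and the numerator of (2). No integral has to be computed or approximated.

## 4 The Implied Prior in the Logistic Model

We begin with properties that need no further assumption on the design.

**Theorem 1 (Log-supermodularity).** *In the Logistic model, the following hold for every $X$ of full column rank and every $a>0$.*

*(a) For all $A,B\subseteq[p]$, $\;C(A)C(B)\le C(A\cup B)C(A\cap B)$.*

*(b) The function $\rho$ is log-supermodular and $\rho(S)\le1$. Equality holds if and only if no row of $X$ has nonzero entries in both $S$ and $S^c$.*

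*(c) For every $y\in\{0,1\}^n$ and all $T\subseteq S$,*

$$
\frac{M(S)}{M(T)}\ge\Big(\frac a{1+a}\Big)^{|S|-|T|}.
$$

The proof is in Supplementary Material Section A.

**Remark 2 (On Theorem 1).** By (b) and the FKG inequality, the indicators are positively associated under the implied prior. Part (c) also applies to the original posterior of FUA: an added covariate never costs more than $\log(1+1/a)$ in log marginal likelihood. The power of $a$ is optimal. Indeed, as $a\to0$, $a^{|S|}C(S)\to\int_{\mathbb R^S}e^{-\|X\beta\|_1/2}d\beta$, while $I(S)$ has a finite positive limit whenever the maximum likelihood estimate exists. A Laplace approximation of $C$ would predict half that power.

We next determine the size of $\rho$. For $Z\sim N(0,1)$, let

$$
F(r)=\mathbb E\,\psi(rZ),\qquad Q_d=\int_{\mathbb R^d}e^{-\nu F(\|u\|)}du,\qquad Q_0=1.
$$

In polar coordinates, $Q_d$ is a one-dimensional integral. For a covariance matrix $\Sigma\succ0$ with principal submatrices $\Sigma_S$, let

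$$
\operatorname{MI}(S)=\frac12\log\frac{\det\Sigma_S\,\det\Sigma_{S^c}}{\det\Sigma}.
$$

This is the mutual information between the included and excluded covariates under $N(0,\Sigma)$.

**Theorem 2 (The implied model prior).** *There are absolute constants $\delta,K>0$ with the following property. Consider the Logistic model with i.i.d. $N(0,\Sigma)$ rows and $p\le\delta n$, where $p$, $\Sigma\succ0$ and $a>0$ may depend arbitrarily on $n$. With probability tending to one, simultaneously for all $S\subseteq[p]$ and with $k=|S|$,*

$$
\Big|\log\rho(S)+\operatorname{MI}(S)-\log\frac{Q_kQ_{p-k}}{Q_p}\Big|\le K\Big(\frac pn\Big)^{1/8}\min(k,p-k). \tag{4}
$$

*Moreover, for all $k\le p/2$ and $\nu>0$,*

$$
\Big|\log\frac{Q_kQ_{p-k}}{Q_p}+\frac k2\log\frac{p+\nu}{k+\nu}\Big|\le Kk. \tag{5}
$$

The proof is in Supplementary Material Section B.

**Remark 3 (On the multiplicity term).** For bounded $\nu$ and $k\le p/2$, the theorem gives

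$$
\rho(S)=e^{-\operatorname{MI}(S)}\binom pk^{-1/2}e^{O(k)}.
$$

The first factor discourages separating correlated covariates. The second is the square root of the Scott–Berger weight, and it reduces to $e^{O(k)}$ when $\nu\gtrsim p$. It arises because the prior has exponential tails. In a block of dimension $d$, a coefficient has scale $\sqrt{d+\nu}/\nu$, so it occupies more volume in the large inactive block than in the small active one.

**Remark 4 (On the Laplace approximation).** Let $X_S$ denote the submatrix with columns in $S$. Laplace constants would give

$$
\hat\rho(S)^2=\frac{\det(X^\top X)}{\det(X_S^\top X_S)\det(X_{S^c}^\top X_{S^c})}.
$$

If $p=o(n)$, then $X^\top X/n$ lies between $(1\pm o(1))\Sigma$, and the same relation holds for principal submatrices and Schur complements. Hence $\log\hat\rho(S)=-\operatorname{MI}(S)+o(k)$. The approximation finds the correlation term and none of the multiplicity term.

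## 5 Posterior Consistency

We now show that the multiplicity term changes the set of problems on which selection succeeds. To isolate its effect, we hold the signal fixed.

**Theorem 3 (Range of selection consistency).** *Consider the setting of Theorem 2 with $\Sigma=I_p$, $\nu$ fixed and $1/n\le q\le1$. Let the true $\beta^*$ have a fixed support $T$ of size $s<p$ and fixed nonzero entries. Put $\gamma=q$ for the posterior $\Pi$ and $\gamma=q/\sqrt p$ for the posterior $\tilde\Pi$.*

*(a) If $p\log n=o(n)$ and $p\gamma(\log n)^{(s+1)/2}=o(\sqrt n)$, then the posterior probability of $T$ tends to one in probability.*

*(b) There is $c>0$ such that, with probability tending to one over $X$, the posterior probability of $T$ is at most $(1+c\,p\gamma/\sqrt n)^{-1}$ for every $y$.*

The proof is in Supplementary Material Section C.

**Remark 5 (On equal model weights).** Take $q=1$. With the exact constants, consistency requires $p=o(\sqrt n)$. Without them, it holds whenever $p=o(n/\log^{s+1}n)$. Both thresholds are sharp up to logarithms. They match the ranges obtained by Chen and Chen (2008) in linear models for BIC and for the extended BIC with parameter $1/2$.

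## 6 The Implied Prior in the Poisson Model

The Poisson prior can have tails much lighter than Gaussian, and the conclusion then reverses. We call $X$ a *two-level foldover design* if its entries are $\pm1$ and its rows come in pairs $x,-x$.

**Theorem 4 (Reversal in Poisson regression).** *Consider the Poisson model.*

*(a) If $1\le k=|S|<p$, the supremum of $\rho(S)$ over $n$, $X$ and $a$ equals $\binom pk$. It is approached as $a\to0$ on a design with orthogonal columns.*

*(b) Let $X$ be a two-level foldover design with $X^\top X\succeq\lambda nI_p$, $\lambda>0$, and let $\Lambda=\lambda^{-1}\log^2(2+2p/\nu)$. The geometric mean of $\rho(S)$ over the sets of size $k\ge1$ is at least*

$$
e^{-\nu}\Big(\frac p{k\Lambda}\Big)^{k/2}.
$$

*(c) Under the assumptions of (b), there is an absolute $c>0$ such that, for every $y$,*

$$
\tilde\Pi(\emptyset\mid y)\le\Big(1+\frac{c\,q\,p^{3/2}}{\sqrt{(n+\nu)\Lambda}}\Big)^{-1}.
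$$

The proof is in Supplementary Material Section D.

**Remark 6 (On false inclusions).** By (a), the omitted constants can cancel the entire Scott–Berger weight of a model, on a design where $\hat\rho\equiv1$. By (c), when $q=1$ and $\nu,\lambda$ are fixed, a true null model is rejected as soon as $p\gg n^{1/3}\log^{2/3}n$.

## 7 Conclusion

The constants of the split conjugate prior do not cancel. In logistic regression, omitting them gives indicator updates free of integrals and a log-supermodular model prior. On Gaussian designs with bounded prior sample size, that prior supplies half of the standard multiplicity penalty. In Poisson regression the same shortcut is unsafe.

All results assume a prior with mode zero, so they do not cover the randomly drawn pseudo-responses in the experiments of FUA. Theorem 4(b) is a one-sided bound, and we make no claim about mixing times.

# Supplementary Material

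**Preliminaries.** The letters $K,c$ denote positive constants that may change from line to line. They are absolute, as are the constants in $O(\cdot)$ and $\asymp$, except in Section C, where they may depend on $\nu$ and $\beta^*$.

In Sections A–C, $\psi(t)=\log\cosh(t/2)$. Its derivative $\frac12\tanh(t/2)$ is increasing and concave on $[0,\infty)$, and

$$
|\psi'(t)|\le\min\big(\tfrac12,\tfrac{|t|}4\big),\qquad \psi(t)\le t\psi'(t)\le2\psi(t),\qquad \tfrac{|t|}2-\log2\le\psi(t)\le\tfrac{t^2}8.
$$

Consequently $F$ is convex, $F\le rF'\le2F$, and $F(r)\asymp\min(r,r^2)$. The function $\psi''\le1/4$ is the logistic density, whose characteristic function is $\pi\omega/\sinh\pi\omega$. Fourier inversion and two integrations give

$$
\psi(t)=\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega. \tag{6}
$$

## A Proof of Theorem 1

### A.1 Preliminary results

Call $V$ a *Lévy exponent* if $V(x)=\int(1-\cos\omega^\top x)\,\mu(d\omega)$ for a positive measure $\mu$ on $\mathbb R^p$ with $\int\min(1,\|\omega\|^2)\,d\mu<\infty$. Call a function *coercive* if it is at least $c_1\|x\|-c_2$ for some $c_1,c_2>0$. Write

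$$
C_V(S)=\int_{\mathbb R^S}e^{-V},\qquad \langle f\rangle_S=C_V(S)^{-1}\int_{\mathbb R^S}fe^{-V}.
$$

**Lemma 5.** *Let $V$ be a coercive Lévy exponent.*

*(i) $C_V$ is log-supermodular.*

*(ii) If $V(x)-\theta^\top x$ is coercive, then $\langle e^{\theta^\top x}\rangle_S$ is nondecreasing in $S$.*

*(iii) If $W$ is a Lévy exponent, then $\langle e^{-W}\rangle_S$ is nonincreasing in $S$.*

*Proof.* The addition formula for the cosine gives

$$
\mathcal K(x,x'):=e^{-V(x+x')-V(x-x')}=e^{-2V(x)}\,e^{2\Gamma(x,x')}\,e^{-2V(x')}, \tag{A.1}
$$

where $\Gamma(x,x')=\int(1-\cos\omega^\top x)(1-\cos\omega^\top x')\,d\mu$ is a Gram kernel. By the Schur product theorem, the continuous kernel $\mathcal K$ is positive semidefinite.

Fix $T$, let $E=\mathbb R^T$, and put $H_\phi(u)=\int_Ee^{\phi^\top(u+w)-V(u+w)}dw$. The substitution $(w,w')\mapsto(w+w',w-w')$ shows that

$$
H_{\phi+\chi}(x+x')H_{\phi-\chi}(x-x')=2^{|T|}\iint_{E\times E}e^{2\phi^\top(x+w)}\,\mathcal K(x+w,x'+w')\,e^{2\chi^\top(x'+w')}\,dw\,dw'. \tag{A.2}
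$$

The right side is the $\mathcal K$-inner product of two positive measures. Apply the Cauchy–Schwarz inequality to their restrictions to compact sets and pass to the limit by monotone convergence. Evaluating the two squared norms by (A.2) gives

$$
H_{\phi+\chi}(x+x')H_{\phi-\chi}(x-x')\le H_0(0)\sqrt{H_{2\phi}(2x)H_{2\chi}(2x')}\le H_0(0)\,\frac{H_{2\phi}(2x)+H_{2\chi}(2x')}2. \tag{A.3}
$$

(i) Take $T=A\cap B$, $\phi=\chi=0$, $x=(u+v)/2$ and $x'=(u-v)/2$. Then

$$
H_0(u)H_0(v)\le\tfrac12H_0(0)\{H_0(u+v)+H_0(u-v)\}.
$$

Integrating over $u\in\mathbb R^{A\setminus B}$ and $v\in\mathbb R^{B\setminus A}$ gives $C_V(A)C_V(B)\le C_V(A\cap B)C_V(A\cup B)$.

(ii) Let $T\subseteq S$, and take $\phi=\chi=\theta/2$ and $x=-x'=v/2$. Then

$$
H_\theta(0)H_0(v)\le\tfrac12H_0(0)\{H_\theta(v)+H_\theta(-v)\}.
$$

Integrating over $v\in\mathbb R^{S\setminus T}$ gives $\langle e^{\theta^\top x}\rangle_T\le\langle e^{\theta^\top x}\rangle_S$.

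(iii) By the Lévy–Khintchine formula, $g=e^{-W}$ is the characteristic function of a symmetric random vector $U$. Thus

$$
g(x-x')-g(x+x')=2\,\mathbb E[\sin(U^\top x)\sin(U^\top x')]
$$

is a bounded positive semidefinite kernel. Its product with $\mathcal K$ is positive semidefinite, so it has a nonnegative integral over $(v/2+E)^2$. After the same substitution, this reads

$$
H_0(0)\int_E(ge^{-V})(v+w)\,dw\le H_0(v)\int_Ege^{-V}.
$$

Integrating over $v\in\mathbb R^{S\setminus T}$ gives $\langle g\rangle_S\le\langle g\rangle_T$. ∎

### A.2 Proof of the theorem

(a) By (6) and the rank assumption, $\beta\mapsto a\Psi(X\beta)$ is a coercive Lévy exponent. Apply Lemma 5(i).

(b) Log-supermodularity is preserved by complementation and by products. Taking $A=S$ and $B=S^c$ in (a) gives $\rho(S)\le1$. If no row meets both $S$ and $S^c$, the integral $C([p])$ factorizes and $\rho(S)=1$.

For the converse, use the identity

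$$
\cosh(u+v)\cosh(u-v)=\cosh^2u\cosh^2v-\sinh^2u\sinh^2v.
$$

It shows that $\psi(u+v)+\psi(u-v)\le2\psi(u)+2\psi(v)$, strictly if $uv\ne0$. With $\eta=X\beta_S$ and $\eta'=X\beta_{S^c}$, it follows that

$$
\tfrac12\big(e^{-a\Psi(\eta+\eta')}+e^{-a\Psi(\eta-\eta')}\big)\ge e^{-a\Psi(\eta)-a\Psi(\eta')}.
$$

If some row meets both sets, this is strict for almost every $\beta$. Integration then gives $\rho(S)<1$.

(c) Let $V(\beta)=(1+a)\Psi(X\beta)$. Since $|y_i-\frac12|=\frac12$,

$$
V(\beta)-\theta^\top\beta\ge\tfrac a2\|X\beta\|_1-(1+a)n\log2,
$$

which is coercive. Put $\kappa=1+1/a$ and $W(\beta)=a\Psi(\kappa X\beta)-V(\beta)$. By (6),

$$
a\psi(\kappa t)-(1+a)\psi(t)=\int_0^\infty\frac{1-\cos\omega t}{\omega}\Big(\frac a{\sinh(\pi\omega/\kappa)}-\frac{1+a}{\sinh\pi\omega}\Big)d\omega.
$$

The bracket is nonnegative because $\sinh(\pi\omega/\kappa)\le\kappa^{-1}\sinh\pi\omega$. So $W$ is a Lévy exponent. Rescaling $\beta$ gives $C_V(S)\langle e^{-W}\rangle_S=\kappa^{-|S|}C(S)$, and therefore

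$$
\kappa^{|S|}M(S)=\frac{\langle e^{\theta^\top\beta}\rangle_S}{\langle e^{-W}\rangle_S}.
$$

By Lemma 5(ii) and (iii), this is nondecreasing in $S$. ∎

## B Proof of Theorem 2

A uniform law of large numbers determines $\log C(S^c)$ and $\log C([p])$ only up to $o(p)$, which is too coarse when $k$ is small. We use Theorem 1(a) to turn these estimates into estimates of the effect of a single column.

Put $\tau=(p/n)^{1/4}$, so that $n\tau^2=\sqrt{np}$. We take $\delta$, and hence $\tau$, sufficiently small. For an $n\times d$ matrix $G$, write $Z(G)=\int_{\mathbb R^d}e^{-a\Psi(G\beta)}d\beta$.

### B.1 Preliminary results

**Lemma 6.** *Let $\sigma_d=Q_{d+1}/Q_d$. Then $\sigma_d\asymp\sqrt{d+1+\nu}/\nu$ for $d\ge0$, and $|\log(\sigma_{d+1}/\sigma_d)|\le1/d$ for $d\ge1$.*

*Proof.* The case $d=0$ follows from $F(r)\asymp\min(r,r^2)$. For $d\ge1$, let $r$ have density proportional to $r^{d-1}e^{-\nu F(r)}$ on $(0,\infty)$, and let $R_d=\mathbb Er$.

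For integrable log-concave $f$, the sequence $\int_0^\infty r^{d-1}f(r)\,dr/(d-1)!$ is log-concave in $d$ (Barlow et al., 1963; Borell, 1973). Together with the Cauchy–Schwarz inequality, this gives

$$
1\le R_{d+1}/R_d\le1+1/d.
$$

The same holds for the mean $R_d^\circ\asymp\sqrt d$ of a $\chi_d$ variable. In polar coordinates, $\sigma_d=\sqrt{2\pi}\,R_d/R_d^\circ$. This proves the second claim.

Integration by parts gives $\nu\,\mathbb E[rF'(r)]=d$, so $\mathbb EF(r)\asymp d/\nu$. Also $\mathbb Er^2=R_dR_{d+1}\le2R_d^2$, and $F(r)\le(1+r^2/R_d^2)F(R_d)$. With Jensen's inequality, we get $F(R_d)\le\mathbb EF(r)\le3F(R_d)$. Hence $R_d\asymp\max(\sqrt{d/\nu},d/\nu)$, which proves the first claim. ∎

For $v\in\mathbb R^n$, let $\mathcal W(v)$ be the 2-Wasserstein distance between the empirical law of its coordinates and $N(0,1)$. The next lemma is the usual net argument for Dvoretzky's theorem.

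**Lemma 7.** *Let $G$ be an $n\times d$ standard Gaussian matrix with $1\le d\le2p$. With probability at least $1-2e^{-\sqrt{np}/4}$,*

$$
\|G\|_{op}\le3\sqrt n,\qquad \sup_{\|u\|=1}\mathcal W(Gu)\le K\tau,\qquad |\log Z(G)-\log Q_d|\le K\tau d.
$$

*Proof.* The first bound fails with probability at most $e^{-n/2}$.

The function $\mathcal W$ is $n^{-1/2}$-Lipschitz. For a unit vector $u$, $\mathbb E\,\mathcal W(Gu)^2\le Kn^{-1/2}\le K\tau^2$ (Fournier and Guillin, 2015, Theorem 1). Gaussian concentration gives $\mathcal W(Gu)\le K\tau$ outside an event of probability $e^{-\sqrt{np}/2}$. The unit sphere has a $\tau$-net of size at most $(3/\tau)^{2p}\le e^{\sqrt{np}/4}$. A union bound and the operator norm bound give the second claim.

Use an optimal coupling and the bound on $\psi'$. For all $r>0$ and all unit $u$,

$$
|n^{-1}\Psi(rGu)-F(r)|\le K\tau\min(r,r^2)\le K\tau F(r).
$$

By convexity, $n^{-1}\Psi(G\beta)$ lies between $F((1-K\tau)\|\beta\|)$ and $F((1+K\tau)\|\beta\|)$. Integration gives the third claim. ∎

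**Lemma 8.** *Let $G$ be an $n\times d$ matrix of rank $d<n$, and suppose that all diagonal entries of $G(G^\top G)^{-1}G^\top$ are at least $h>0$. Define $N_G(u)=Z(G)/Z([G,u])$, with value $0$ on the column space of $G$. Then $N_G$ is a seminorm on $\mathbb R^n$, and*

$$
N_G(u)\le\sqrt{\min(a,a^2/h)}\,\|u\|.
$$

*Proof.* Let $H(u)=Z(G)^{-1}\int e^{-a\Psi(G\beta+u)}d\beta$, so that $1/N_G(u)=\int_{\mathbb R}H(tu)\,dt$. The function $H$ is even, and it is log-concave by Prékopa's theorem. It is invariant under translation by the column space and integrable on the orthogonal complement. For an even log-concave $H$ with finite positive integral, $u\mapsto(\int_0^\infty H(tu)\,dt)^{-1}$ is a norm (Ball, 1988). So $N_G$ is a seminorm.

Let $\beta$ have density $e^{-a\Psi(G\beta)}/Z(G)$, let $\eta=G\beta$, and put

$$
w=\max_i\sup_x\mathbb E\,\psi''(\eta_i+x)\le\tfrac14.
$$

Each function $x\mapsto\mathbb E\,\psi(\eta_i+x)$ is even, with second derivative at most $w$. By Jensen's inequality,

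$$
H(u)=\mathbb E\,e^{-a\{\Psi(\eta+u)-\Psi(\eta)\}}\ge e^{-aw\|u\|^2/2}.
$$

Thus $N_G(u)\le\sqrt{aw}\,\|u\|$, and it remains to show that $w\le a/h$.

The Cramér–Rao inequality for the location family generated by $\beta$ gives

$$
\operatorname{Cov}(\beta)\succeq\big(aG^\top\operatorname{diag}\{\mathbb E\psi''(\eta_i)\}G\big)^{-1}\succeq(awG^\top G)^{-1}.
$$

Hence $\operatorname{Var}(\eta_i)\ge h/(aw)$. The density of $\eta_i$ is even and log-concave, so it is bounded by $\operatorname{Var}(\eta_i)^{-1/2}$ (Hensley, 1980). Since $\int\psi''=1$, we obtain $w\le\sqrt{aw/h}$, as required. ∎

### B.2 Adding one column

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Write $G_l=[g_1,\dots,g_l]$, $Z_l=Z(G_l)$ and $N_l=N_{G_l}$.

**Lemma 9.** *Suppose $p\sqrt\tau>1$ and $p/2\le d<p$. Then*

$$
|\log(Z_{d+1}/Z_d)-\log\sigma_d|\le K\sqrt\tau
$$

*outside an event of probability at most $Kp^2(e^{-\sqrt{np}/4}+ne^{-2p})$.*

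*Proof.* Let $m=\lceil p\sqrt\tau\rceil\le p/6$, and consider $d-m\le l\le d$, so that $l\ge p/3$.

Apply the bound $P(\chi^2_l\le\epsilon l)\le(e\epsilon)^{l/2}$ with $\epsilon=e^{-13}$. Every row of $G_l$ then has squared norm at least $cp$, except with probability $ne^{-2p}$. If also $\|G_l\|_{op}\le3\sqrt n$, Lemma 8 applies with $h=cp/n$. By Lemma 6, the Lipschitz constant of $N_l$ is then at most

$$
Kn^{-1/2}\min(\sqrt\nu,\nu/\sqrt p)\le K/(\sigma_d\sqrt n).
$$

Let $\bar N_l$ be the mean of $N_l$ under the standard Gaussian law, with $G_l$ held fixed. Use Gaussian concentration conditionally on $G_l$, followed by a union bound. Outside an event of the stated probability,

$$
|N_l(g_j)-\bar N_l|\le\varepsilon:=K\tau/\sigma_d\qquad(d-m\le l\le d,\ \ l<j\le d+m),
$$

and the conclusion of Lemma 7 holds for $G_{d-m}$, $G_d$ and $G_{d+m}$.

Theorem 1(a), applied to the design $[G_{l+1},u]$, gives $N_{l+1}(u)\le N_l(u)$. This is trivially true when that design is rank deficient. In particular, $\bar N_l$ is nonincreasing in $l$. Let $x=Z_d/Z_{d+1}=N_d(g_{d+1})$. Then

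$$
\begin{aligned}
Z_l/Z_{l+1}&=N_l(g_{l+1})\ge\bar N_d-\varepsilon\ge x-2\varepsilon &&(d-m\le l<d),\\
Z_l/Z_{l+1}&=N_l(g_{l+1})\le N_d(g_{l+1})\le x+2\varepsilon &&(d\le l<d+m).
\end{aligned}
$$

Taking geometric means,

$$
(Z_d/Z_{d+m})^{1/m}-2\varepsilon\le x\le(Z_{d-m}/Z_d)^{1/m}+2\varepsilon.
$$

By Lemmas 6 and 7, both geometric means equal

$$
\sigma_d^{-1}\exp\{O(\tau p/m+m/p)\}=\sigma_d^{-1}\exp\{O(\sqrt\tau)\}.
$$

Hence $x\sigma_d=1+O(\sqrt\tau)$. ∎

### B.3 Proof of the theorem

Let $C^\circ(S)=C(S)(\det\Sigma_S)^{1/2}$, so that

$$
\rho(S)\,e^{\operatorname{MI}(S)}=\frac{C^\circ(S)\,C^\circ(S^c)}{C^\circ([p])}.
$$

If $|A|=d$ and $j\notin A$, take the Cholesky factorization of $\Sigma_{A\cup\{j\}}$ with $j$ ordered last. A linear change of variables shows that $(C^\circ(A),C^\circ(A\cup\{j\}))$ has the law of $(Z_d,Z_{d+1})$.

Since $\sqrt{np}\ge\max(\sqrt n,p/\sqrt\delta)$, Lemma 7 survives a union bound over the $2^p$ sets. With probability tending to one,

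$$
|\log C^\circ(S)-\log Q_{|S|}|\le K\tau|S|\quad\text{for all }S. \tag{B.1}
$$

By symmetry, it suffices to prove (4) for $1\le k\le p/2$. If $p\sqrt\tau\le1$, the total error from (B.1) is at most $2K\tau p\le2K\sqrt\tau$, and (4) follows.

Otherwise $p>n^{1/9}$, and Lemma 9 survives a union bound over the at most $p2^p$ pairs $(A,j)$ with $|A|\ge p/2$. Adding the elements of $S$ to $S^c$ one at a time gives

$$
\Big|\log\frac{C^\circ(S^c)}{C^\circ([p])}-\log\frac{Q_{p-k}}{Q_p}\Big|\le K\sqrt\tau\,k.
$$

Together with (B.1) for $S$, this proves (4).

Finally, for $k\le p/2$, Lemma 6 gives

$$
\frac{Q_kQ_{p-k}}{Q_p}=\prod_{i=1}^k\frac{\sigma_{i-1}}{\sigma_{p-i}}=e^{O(k)}\prod_{i=1}^k\Big(\frac{i+\nu}{p+\nu}\Big)^{1/2}.
$$

Since $\frac ik(k+\nu)\le i+\nu\le k+\nu$ and $k!\ge(k/e)^k$, (5) follows. ∎

## C Proof of Theorem 3

Both posteriors are proportional to $\Omega(S)I(S)$. Here $\Omega(S)=q^{|S|}/C(S)$ for $\Pi$, and $\Omega(S)=q^{|S|}\rho(S)/C(S)$ for $\tilde\Pi$.

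We condition on an $X$ that satisfies (4), (B.1) and the conclusion of Lemma 7. By Lemma 6, $Q_k\ge K^{-k}$ and

$$
Q_{p-k}/Q_p=e^{O(k)}\sqrt{(p-k)!/p!}=e^{O(k)}p^{-k/2}\qquad(0\le k\le p).
$$

So for both posteriors,

$$
\Omega(S)\le(K\gamma)^{|S|}\ \text{ for all }S,\qquad \Omega(S)\ge c\gamma^{|S|}\ \text{ for }|S|\le s+1. \tag{C.1}
$$

### C.1 Part (a)

Let $L(\beta)$ be the likelihood ratio of $\beta$ to $\beta^*$. After multiplying all $I(S)$ by a common factor, we may take $I(S)=\int_{\mathbb R^S}L(\beta)e^{-a\Psi(X\beta)}d\beta$. Write

$$
\log L(\beta^*+u)=\zeta^\top u-D(u),\qquad \zeta=X^\top(y-\mathbb E[y\mid X]),
$$

where $D$ is the Bregman divergence of $\beta\mapsto\Psi(X\beta)$ at $\beta^*$. By Hoeffding's inequality, $\|\zeta\|_\infty\le K\sqrt{n\log n}$ with probability tending to one.

Here $\tau\to0$. By the Wasserstein bound in Lemma 7, for every unit $v$ at least half of the coordinates of $Xv$ have modulus in $[1/4,2]$. Likewise, at least three quarters of the coordinates of $X\beta^*$ have modulus at most $2\|\beta^*\|$. At least $n/4$ rows satisfy both conditions, so $D(u)\ge cn\|u\|^2$ for $\|u\|\le1$. By convexity and $\psi''\le1/4$,

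$$
cn\min(\|u\|^2,\|u\|)\le D(u)\le Kn\|u\|^2\quad\text{for all }u. \tag{C.2}
$$

**The true model.** Integrate over the ball of radius $n^{-1/2}$ around $\beta^*$ in $\mathbb R^T$. On this ball $D$ and $a\Psi(X\beta)$ are bounded, and $e^{\zeta^\top u}$ has average at least one. Since $\gamma\ge n^{-3/2}$,

$$
\Omega(T)I(T)\ge c\gamma^sn^{-s/2}\ge cn^{-2s}. \tag{C.3}
$$

For $S\ne T$, put $l=|S\cup T|\ge1$ and $r_l=K_1\sqrt{l\log n/n}$, with $K_1$ a large constant. Since $p\log n=o(n)$, we have $\max_lr_l\to0$. We split $I(S)$ according to whether $u=\beta-\beta^*$ satisfies $\|u\|\ge r_l$.

**Coefficients far from the truth.** Suppose $\|u\|\ge r_l$. Then $D(u)\ge cnr_l\|u\|$ by (C.2). Since $u$ has at most $l$ nonzero entries, $|\zeta^\top u|\le(K/K_1)nr_l\|u\|$. For large $K_1$,

$$
\log L\le-\tfrac c4nr_l^2-\tfrac c4nr_l\|u_S\|_1/\sqrt l.
$$

For large $n$, the exponential of the last term has integral at most one over $\mathbb R^S$. So this part of $I(S)$ is at most $n^{-Al}$, where $A=cK_1^2/4$.

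There are at most $2^sn^l$ sets with a given $l$, and each has $\Omega(S)\le K^l$. Their total contribution is $O(n^{1-A})$. If $A>2s+1$, this is negligible compared with (C.3).

**Coefficients near the truth.** For large $n$, the region $\|u\|<r_l$ is empty unless $S\supseteq T$, in which case $l=|S|$. Since $\mathbb E[L(\beta)\mid X]=1$, this part of $I(S)$ has expectation at most the volume of an $l$-dimensional ball of radius $r_l$. That volume is at most $(K\log n/n)^{l/2}$. By (C.1), the expected total contribution of the sets $S\supsetneq T$ is at most

$$
\sum_{j\ge1}p^j\Big(K\gamma\sqrt{\frac{\log n}n}\Big)^{s+j}=\gamma^sn^{-s/2}\cdot O\Big(\frac{p\gamma(\log n)^{(s+1)/2}}{\sqrt n}\Big).
$$

Markov's inequality and (C.3) complete the proof of (a).

### C.2 Part (b)

Let $V(\beta)=(1+a)\Psi(X\beta)$ and $j\notin T$. Apply Lemma 5(ii), then Lemma 5(i), and finally $\psi(t)\le t^2/8$ with $\|X\|_{op}\le3\sqrt n$. For every $y$,

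$$
\frac{I(T\cup\{j\})}{I(T)}\ge\frac{C_V(T\cup\{j\})}{C_V(T)}\ge C_V(\{j\})\ge\frac c{\sqrt n}.
$$

By (C.1), each model $T\cup\{j\}$ has posterior odds at least $c\gamma/\sqrt n$ against $T$. There are $p-s\ge p/(s+1)$ such models. ∎

## D Proof of Theorem 4

If the rows of $X$ come in pairs $x,-x$, then $\Psi(X\beta)=\sum_i(\cosh x_i^\top\beta-1)$.

(a) The upper bound is (1) for $f(\beta)=e^{-a\Psi(X\beta)}$, whose maximum is one.

For the lower bound, take as rows the $4k(p-k)$ vectors $\pm e_i\pm e_j$ with $i\in S$ and $j\notin S$. The columns are orthogonal, and $\|Xv\|_\infty=\|v_S\|_\infty+\|v_{S^c}\|_\infty$.

Substitute $\beta=v\log(1/a)$. As $a\to0$, the integrand tends to one if $\|Xv\|_\infty<1$ and to zero if $\|Xv\|_\infty>1$. For $a\le1/e$ and $t=\|Xv\|_\infty\ge1$, it is at most $\exp(1-e^{t-1}/2)$, so dominated convergence applies. The powers of $\log(1/a)$ cancel in $\rho$, and

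$$
\rho(S)\longrightarrow\frac{2^k\,2^{p-k}}{2^p\int_0^1kt^{k-1}(1-t)^{p-k}dt}=\binom pk.
$$

(b) Let $V(\beta)=a\Psi(X\beta)$, and let $\beta$ have density $e^{-V}/C([p])$. Convexity and integration by parts give $\mathbb EV\le\mathbb E[\beta^\top\nabla V]=p$. The function $t\mapsto\cosh\sqrt t$ is convex and increasing, so

$$
p\ge\mathbb EV\ge\nu\Big(\cosh\sqrt{\lambda\,\mathbb E\|\beta\|^2}-1\Big).
$$

Hence $\mathbb E\|\beta\|^2\le\Lambda$.

The ratio $C(S^c)/C([p])$ is the marginal density of $\beta_S$ at zero. That density is even and log-concave, so zero is a mode. The maximum of a density is at least the exponential of minus its entropy, and the Gaussian entropy bound then gives

$$
\frac{C(S^c)}{C([p])}\ge\prod_{j\in S}(2\pi e\,\mathbb E\beta_j^2)^{-1/2}. \tag{D.1}
$$

By the arithmetic–geometric mean inequality, the geometric mean of the right side over the sets of size $k$ is at least $(2\pi e\Lambda/p)^{-k/2}$.

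To bound $C(S)$, apply Jensen's inequality with the law $N(0,I_k/k)$ on $\mathbb R^S$. Under this law each $x_i^\top\beta$ is standard normal, so

$$
\log C(S)\ge\frac k2\log\frac{2\pi e}k-\nu(\sqrt e-1).
$$

Multiplying the two bounds proves (b).

(c) By symmetry in $t$, for every $y$,

$$
I(\{j\})=\int e^{\theta_jt-(n+\nu)(\cosh t-1)}dt\ge\int e^{-(n+\nu)(\cosh t-1)}dt\ge\frac c{\sqrt{n+\nu}}.
$$

By (3), the odds of $\{j\}$ against $\emptyset$ under $\tilde\Pi$ equal $q\,I(\{j\})\,C([p]\setminus\{j\})/C([p])$. By (D.1) and the arithmetic–geometric mean inequality,

$$
\sum_{j=1}^p\frac{C([p]\setminus\{j\})}{C([p])}\ge p\Big(\frac p{2\pi e\Lambda}\Big)^{1/2}.
$$

Summing the odds over $j$ proves (c). ∎
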